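\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\title{Attractive Invariant Hyperboxes in Finite Alphabet Logistic Networks:\\
An Exact Existence Criterion and the Limits of Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study logistic networks with integer data whose controls and disturbances are drawn from finite alphabets. We give a necessary and sufficient condition for the existence of a hyperbox that is both robustly control invariant and robustly globally attractive, which settles a question of Tarraf and Bauso. Under this condition, every invariant hyperbox becomes attractive after an explicit enlargement of its sides, and we find the optimal worst-case recovery time up to an additive constant that is independent of the initial state. When the control matrix is totally unimodular and the control alphabet consists of consecutive integers, we identify all attractive invariant hyperboxes. We then prove that no computable description of this kind exists in general: it is undecidable whether a prescribed invariant hyperbox is attractive, even with two nodes, binary controls and one disturbance input.
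\end{abstract}

\section{Introduction}

The inventories of a production, distribution or transportation network accumulate the difference between flows that an operator chooses and flows that the environment imposes. Storage is limited and shortages are costly, so each inventory should stay in a fixed interval, and it should be possible to bring it back there after a disruption. These two requirements ask for a hyperbox that is robustly control invariant and robustly globally attractive.

For inputs that range over intervals, the problem was solved by Blanchini, Rinaldi and Ukovich \cite{BRU1}; see also \cite{BRU2} for the underlying game on flow networks. Such a set exists exactly when every net demand is interior to the set of net controlled flows. Tarraf and Bauso \cite{TB} took up the case of finite input alphabets, which models goods that move in batches. They characterized the existence of an invariant hyperbox by a family of sign conditions. They proved that the strict version of these conditions yields attractivity as well, that it is necessary for a single node, and that it is not necessary for two. They also bounded the smallest invariant set of a single node \cite{TB2}. To our knowledge, the existence of an attractive invariant hyperbox has not since been characterized for two or more nodes.

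Two other lines of work bear on the problem. Error diffusion realizes analog commands with discrete inputs by carrying the rounding error forward \cite{Adler,BBL}. Robot games, in which two players take turns adding integer vectors, have been studied from the viewpoint of decidability \cite{NPR}. We borrow an idea from each, as explained in Section \ref{Sec:Discussion}. Computational obstacles have also been found recently for other verification problems in constrained control, with analog inputs and general linear dynamics \cite{Lofberg,VH}.

In this paper, we replace the sufficient condition of \cite{TB} by an exact one, valid for any number of nodes: an attractive invariant hyperbox exists if and only if the \emph{non-strict} sign conditions hold and the convex hulls of the alphabets satisfy the analog condition. We then ask which hyperboxes have both properties. When the criterion holds, we bound the extra storage that attractivity requires and estimate the recovery time. For totally unimodular control matrices and alphabets of consecutive integer controls, we give the full answer. For general networks, we show that attractivity of a given invariant hyperbox is undecidable, even under the strict sign conditions.

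{\it Organization:} Section \ref{Sec:Problem} sets up the problem and Section \ref{Sec:Main} collects the theorems, which are proved in Section \ref{Sec:Derivation}. Section \ref{Sec:Discussion} relates them to earlier work, Section \ref{Sec:Examples} contains examples, and Section \ref{Sec:Conclusions} lists open questions.

{\it Notation:} We write $\Z_+$ for the non-negative integers, $[x]_i$ for a component of $x$, $e_i$ for a unit coordinate vector, $\mathbf{1}$ for the all-ones vector, and $\mathbb{B}^n$ for $\{0,1\}^n$. Convex hull and interior are $hull\{\cdot\}$ and $int(\cdot)$. Sums, differences, multiples and linear images of sets are taken elementwise.

\section{Problem Setup}
\label{Sec:Problem}

\subsection{Problem Statement}

We use the model of \cite{TB},
\begin{equation}
\label{Eq:Dyn}
x(t+1)=x(t)+Bu(t)-Dw(t),\qquad x(t)\in\R^n,\quad u(t)\in\U^m,\quad w(t)\in\W^p .
\end{equation}
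Here $B$ and $D$ are integer matrices, and $\U=\{a_1<\dots<a_r\}$ and $\W$ are non-empty finite sets of integers. The \emph{successors} of $x$ under $u$ are the points $x+Bu-Dw$ with $w\in\W^p$. A \emph{hyperbox} is a set $X=[0,x_1^+]\times\dots\times[0,x_n^+]$ with sides $x_i^+\ge0$.

\begin{definition}
$X$ is robustly control invariant, or \emph{invariant} for short, if for each $x\in X$ there is a $u\in\U^m$ under which all successors of $x$ lie in $X$.
\end{definition}

\begin{definition}
$X$ is robustly globally attractive, or \emph{attractive} for short, if some feedback $\psi:\R^n\setminus X\to\U^m$ makes the state enter $X$ in finite time, whatever the initial state and the disturbance sequence.
\end{definition}

Both properties are unaffected by translating $X$. Both persist when sides are lengthened; for invariance, note that the larger hyperbox is a union of translates of the smaller one. We address two questions, the first of which is Question 2 of \cite{TB}.

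\smallskip
{\bf Question A:} For which networks is some hyperbox invariant and attractive?

\smallskip
{\bf Question B:} For a given network, which hyperboxes are invariant and attractive?

\subsection{Relevance of the Problem Statement}

In (\ref{Eq:Dyn}), $[x]_i$ is the stock at node $i$. Each column of $B$ is a process or route, and each column of $D$ is an uncertain supply or demand. The operator commits to $u(t)$ before seeing $w(t)$. Question A asks whether any amount of storage allows both normal operation and recovery. Question B asks how much storage is needed, and whether the storage already installed is enough.

\section{Main Results}
\label{Sec:Main}

Define $d^-,d^+\in\Z^n$ by $d_i^-=\min_{w\in\W^p}[Dw]_i$ and $d_i^+=\max_{w\in\W^p}[Dw]_i$. For $z\in\mathbb{B}^n$ let
\[
\U_z=\{u\in\U^m \mid [Bu]_i\ge d_i^+ \text{ whenever } [z]_i=0,\ \ [Bu]_i\le d_i^- \text{ whenever } [z]_i=1\},
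\]
and let $\U_z^*$ be the same set with strict inequalities. By \cite[Theorems 1 and 2]{TB}, an invariant hyperbox exists if and only if
\begin{equation}
\label{Eq:Weak}
\U_z\ne\emptyset\quad\text{for all } z\in\mathbb{B}^n,
\end{equation}
and an invariant and attractive one exists if
\begin{equation}
\label{Eq:Strict}
\U_z^*\ne\emptyset\quad\text{for all } z\in\mathbb{B}^n.
\end{equation}
Put $Z=hull\{B\U^m\}=B[a_1,a_r]^m$ and $H=hull\{D\W^p\}$. The remaining condition we need is
\begin{equation}
\label{Eq:Hull}
H\subset int(Z).
\end{equation}
Let $g$ be the largest gap between consecutive letters of $\U$, with $g=0$ if $r=1$, and set
\[
\omega_i=d_i^+-d_i^-,\qquad \beta_i=\sum_{j=1}^m|B_{ij}|,\qquad R_i=\omega_i+(a_r-a_1)\beta_i .
\]
Our first result answers Question A.

\begin{theorem}
\label{Thm:Existence}
For any network (\ref{Eq:Dyn}), each of the following statements implies the other two.
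\begin{enumerate}
\item[(a)] Some hyperbox is invariant and attractive.
\item[(b)] Conditions (\ref{Eq:Weak}) and (\ref{Eq:Hull}) hold.
\item[(c)] The hyperbox $[0,R_1]\times\dots\times[0,R_n]$ is invariant and attractive.
\end{enumerate}
\end{theorem}

The second result measures the cost of attractivity in storage and in time. Let $T_X(x)$ be the least number of steps within which the operator can guarantee entry into $X$ from $x$. Define
\[
M=\{v\in\R^n\mid v+H\subset Z\}=\bigcap_{w\in\W^p}(Z-Dw),\qquad
\gamma(x)=\min\{t\ge0\mid -x\in tM\}.
\]
Under (\ref{Eq:Hull}), $M$ is a compact convex neighborhood of the origin, so $\gamma$ is finite and subadditive.

\begin{theorem}
\label{Thm:Size}
Assume (\ref{Eq:Hull}).
\begin{enumerate}
\item[(a)] Every hyperbox with $x_i^+\ge\omega_i+g\beta_i$ for all $i$ is attractive.
\item[(b)] If $X$ is invariant, then the hyperbox with sides $\max\{x_i^+,\omega_i+g\beta_i\}$ is invariant and attractive. These sides are at most $x_i^++g\beta_i$.
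\item[(c)] If $X$ is any invariant and attractive hyperbox, then $\sup_{x\in\R^n}|T_X(x)-\gamma(x)|<\infty$.
\end{enumerate}
\end{theorem}

The storage bound at node $i$ involves only the alphabets and the $i^{th}$ rows of $B$ and $D$. It does not deteriorate as $H$ approaches the boundary of $Z$. Section \ref{Ssec:Small} gives networks for which $R_i$ and the increment $g\beta_i$ cannot be reduced.

The third result answers Question B for a class that includes ordinary flow networks, where $B$ is a node-arc incidence matrix. Let $\widehat H=[d_1^-,d_1^+]\times\dots\times[d_n^-,d_n^+]$.

\begin{theorem}
\label{Thm:TU}
Let $B$ be totally unimodular and let $\U$ consist of consecutive integers. A hyperbox $X$ is invariant and attractive if and only if $\widehat H\subset Z$, condition (\ref{Eq:Hull}) holds, and $x_i^+\ge\omega_i+1$ for all $i$.
\end{theorem}

The last result shows that Question B has no algorithmic answer in general.

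\begin{theorem}
\label{Thm:Undecidable}
No algorithm decides, given a network (\ref{Eq:Dyn}) and a hyperbox $X$ with positive integer sides, whether $X$ is attractive. This remains true on instances in which $n=2$, $p=1$, $\U=\{0,1\}$, condition (\ref{Eq:Strict}) holds and $X$ is invariant. The number $m$ of controls and the alphabet $\W$ are part of the input.
\end{theorem}

\begin{remark}
In particular, no algorithm outputs the complete list of minimal attractive invariant hyperboxes with integer sides. That list is finite by Dickson's lemma, and comparing $X$ with its members would decide the problem in Theorem \ref{Thm:Undecidable}.
\end{remark}

\section{Derivation of the Main Results}
\label{Sec:Derivation}

\subsection{Existence of an Attractive Invariant Hyperbox}

We start from the standard backward recursion for reachability games. Let $A_0=X$. Let $A_{t+1}$ consist of $A_t$ and of the states whose successors under some $u$ all lie in $A_t$, and put $A_\infty=\bigcup_tA_t$. Then $T_X(x)=\inf\{t\mid x\in A_t\}$. A \emph{trap} is a non-empty set $\Gamma$, disjoint from $X$, such that every $x\in\Gamma$ has a successor in $\Gamma$ under every $u$.

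\begin{lemma}
\label{Lem:Game}
If all successors of $x$ under some $u$ lie in $A_\infty$, then $x\in A_\infty$. If there is a trap, then $X$ is not attractive. Moreover, $X$ is attractive if and only if $A_\infty=\R^n$.
\end{lemma}

\begin{proof}
The first claim holds because $\W^p$ is finite. Given a trap and a feedback, one can choose the disturbances one at a time so that the state stays in the trap, which proves the second. If $A_\infty\ne\R^n$, its complement is a trap by the first claim. If $A_\infty=\R^n$, let $\psi(x)$ be a control under which all successors of $x$ lie in $A_{T_X(x)-1}$.
\end{proof}

\begin{lemma}
\label{Lem:Necessary}
If some hyperbox is attractive, then (\ref{Eq:Hull}) holds.
\end{lemma}

\begin{proof}
Suppose (\ref{Eq:Hull}) fails. Since $int(Z)$ is convex, $Dw^\circ\notin int(Z)$ for some $w^\circ\in\W^p$. There is then a $\theta\ne0$ with $\theta\cdot(y-Dw^\circ)\ge0$ for all $y\in Z$. This follows by separation if $Z$ has interior points. Otherwise $Z$ lies in a hyperplane, and one of its two unit normals serves. Under the constant disturbance $w^\circ$, no control decreases $\theta\cdot x$. A trajectory with $\theta\cdot x(0)>\max_{x\in X}\theta\cdot x$ therefore never enters $X$.
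\end{proof}

For the converse, we split the state into a rounding error, one uncompensated disturbance, and a backlog. The backlog can be cleared at a constant rate while the other two terms stay in fixed sets. Under (\ref{Eq:Hull}), define
\[
Y_t=B[0,g]^m-H-tM,\qquad t\in\Z_+ .
\]
These sets cover $\R^n$, because $0\in int(M)$.

\begin{lemma}
\label{Lem:Rounding}
Assume (\ref{Eq:Hull}). For every $t\ge1$ and $x\in Y_t$ there is a $u\in\U^m$ under which all successors of $x$ lie in $Y_{t-1}$. Consequently, every hyperbox with $x_i^+\ge\omega_i+g\beta_i$ for all $i$ is attractive.
\end{lemma}

\begin{proof}
Write $x=B\varepsilon-h-tv$ with $\varepsilon\in[0,g]^m$, $h\in H$ and $v\in M$. Since $h+v\in Z$, we have $h+v=By$ for some $y\in[a_1,a_r]^m$. For each $j$, the closed interval from $[y-\varepsilon]_j$ to $[y-\varepsilon]_j+g$ contains the point $[y]_j$ of $[a_1,a_r]$. Having length $g$, it cannot lie strictly between two consecutive letters, so it contains a letter, which we take as $[u]_j$. Then $\varepsilon'=\varepsilon+u-y\in[0,g]^m$, and for every $w\in\W^p$,
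\[
x+Bu-Dw=B\varepsilon'+By-h-tv-Dw=B\varepsilon'-Dw-(t-1)v\in Y_{t-1}.
\]
The width of $Y_0$ in coordinate $i$ is $g\beta_i+\omega_i$. A hyperbox $X$ as in the statement thus contains a translate $c+Y_0$. By induction $c+Y_t\subset A_t$ for all $t$, so $A_\infty=\R^n$ and Lemma \ref{Lem:Game} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Existence}]
(a) $\Rightarrow$ (b): Lemma \ref{Lem:Necessary} gives (\ref{Eq:Hull}). For (\ref{Eq:Weak}) we recall the argument of \cite[Lemma 1]{TB}. Given $z\in\mathbb{B}^n$, take the vertex of $X$ with components $[z]_ix_i^+$. A control that keeps all its successors in $X$ belongs to $\U_z$.

(b) $\Rightarrow$ (c): Attractivity follows from Lemma \ref{Lem:Rounding}, since $g\le a_r-a_1$. For invariance we use the threshold law of \cite[Lemma 2]{TB} with different thresholds. Let
\[
\tau_i^+=\max_{u,w}[Bu-Dw]_i,\qquad \tau_i^-=-\min_{u,w}[Bu-Dw]_i,
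\]
so that $\tau_i^++\tau_i^-=R_i$. Given $x$ in the hyperbox, set $[z]_i=0$ if $[x]_i\le\tau_i^-$ and $[z]_i=1$ otherwise, and apply any $u\in\U_z$. In the first case $[x]_i$ rises by an amount between $0$ and $\tau_i^+$. In the second it falls by an amount between $0$ and $\tau_i^-$. Either way it remains in $[0,R_i]$.

(c) $\Rightarrow$ (a) is immediate.
\end{proof}

\subsection{Storage and Recovery Time}

\begin{proof}[Proof of Theorem \ref{Thm:Size}]
Part (a) is contained in Lemma \ref{Lem:Rounding}. In (b), the enlarged hyperbox inherits invariance from $X$ and is attractive by (a). An invariant $X$ contains a translate of $-D\W^p$, so $x_i^+\ge\omega_i$, which gives the bound on the sides.

For (c), choose $\kappa>0$ with $-X\subset\kappa M$. Let $t=T_X(x)$, which is finite by Lemma \ref{Lem:Game}, and fix $w\in\W^p$. Against the constant disturbance $w$, the operator can enter $X$ by time $t$ and then stay there. Averaging the controls used gives a $y\in Z$ with $x+t(y-Dw)\in X$. By convexity,
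\[
-x\in t(Z-Dw)-X\subset t(Z-Dw)+\kappa(Z-Dw)=(t+\kappa)(Z-Dw).
\]
Intersecting over $w$ yields $\gamma(x)\le T_X(x)+\kappa$.

All increments of (\ref{Eq:Dyn}) are integer vectors, so $T_X(x)$ depends on $x$ only through the set $(X-x)\cap\Z^n$. Only finitely many such sets occur as $x$ ranges over the bounded set $Y_0$. Hence $T_X$ is bounded on $Y_0$ by some constant $C$, and by Lemma \ref{Lem:Rounding}, $T_X\le t+C$ on $Y_t$. Fix $x_0\in Y_0$. Since $x\in Y_t$ for $t=\lceil\gamma(x-x_0)\rceil$, we obtain $T_X(x)\le\gamma(x)+\gamma(-x_0)+1+C$.
\end{proof}

When enough integer vectors are available as net flows, the storage requirement can be found exactly.

\begin{lemma}
\label{Lem:Exact}
Every invariant and attractive hyperbox has $x_i^+\ge\omega_i+1$ for all $i$. Conversely, if $B\U^m$ contains $\widehat H\cap\Z^n$ and all the points $Dw\pm e_i$ with $w\in\W^p$ and $1\le i\le n$, then every hyperbox with such sides is invariant and attractive.
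\end{lemma}

\begin{proof}
Let $X$ be invariant and attractive, and fix $i$ and $\phi\in[0,1)$. Fractional parts are constant along trajectories, so by attractivity some $x\in X$ has $[x]_i\in\phi+\Z$. Let $u$ keep the successors of $x$ in $X$, and put $y=[x+Bu]_i$. Then $d_i^+\le y\le x_i^++d_i^-$. As $y\in\phi+\Z$, in fact $y\ge d_i^++\phi$. Thus $x_i^+\ge\omega_i+\phi$, and we let $\phi\to1$.

For the converse it is enough to treat $x_i^+=\omega_i+1$. Any $x\in X$ can be written as $x=\phi+k$ with $\phi\in[0,1]^n$, $k\in\Z^n$ and $0\le[k]_i\le\omega_i$. Choose $u$ with $Bu=d^+-k\in\widehat H$. The successors $\phi+d^+-Dw$ lie in $X$, so $X$ is invariant. Next let
\[
J_t=\{\phi+d^+-Dw-k\mid \phi\in[0,1]^n,\ w\in\W^p,\ k\in\Z^n,\ \|k\|_1\le t\}.
\]
These sets cover $\R^n$, and $J_0\subset X$. For a point of $J_t\setminus J_{t-1}$ written in this form, pick a signed unit vector $e$ with $\|k-e\|_1=t-1$, and choose $u$ with $Bu=Dw+e$. The successors are $\phi+d^+-Dw'-(k-e)$ with $w'\in\W^p$, and they lie in $J_{t-1}$. Hence $J_t\subset A_t$, and $X$ is attractive.
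\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:TU}]
Let $X$ be invariant and attractive. Theorem \ref{Thm:Existence} gives (\ref{Eq:Weak}) and (\ref{Eq:Hull}), and Lemma \ref{Lem:Exact} bounds the sides. If some $y\in\widehat H$ were outside $Z$, there would be a $\theta$ with $\theta\cdot(Bu-y)>0$ for all $u\in\U^m$. Set $[z]_i=1$ exactly when $[\theta]_i>0$. Any $u\in\U_z$ then has $[\theta]_i[Bu-y]_i\le0$ for all $i$, a contradiction. So $\widehat H\subset Z$.

Conversely, assume the three conditions. By the Hoffman--Kruskal theorem \cite{HK}, for totally unimodular $B$ and integer $y$ the polytope $\{u\in[a_1,a_r]^m\mid Bu=y\}$ has integer vertices. Hence $B\U^m=Z\cap\Z^n$, which contains $\widehat H\cap\Z^n$.

By (\ref{Eq:Hull}), the zonotope $Z$ is full-dimensional. Each of its facets is parallel to $n-1$ linearly independent columns of $B$, whose signed maximal minors form a normal $\theta\in\{0,\pm1\}^n$ (for $n=1$, take $\theta=\pm1$). The facet inequality $\theta\cdot y\le b$ has integer $b$, since equality holds at a point of $B\U^m$. By (\ref{Eq:Hull}) and integrality, $\theta\cdot Dw\le b-1$ for all $w\in\W^p$. Every $Dw\pm e_i$ therefore satisfies all the facet inequalities and belongs to $B\U^m$. Lemma \ref{Lem:Exact} completes the proof.
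\end{proof}

\subsection{Attractivity of a Prescribed Hyperbox}

A two-counter machine is a finite deterministic program with one halting location. Each instruction either increments a counter, or branches on whether a counter is zero and decrements it if it is not. It is undecidable whether such a machine halts when started with both counters zero \cite[Chapter 14]{Minsky}. From a machine we build a network and an invariant hyperbox that is attractive exactly when the machine halts.

Certain states of the network will encode configurations of the machine. From these, the disturbance can punish any control that departs from the program. From all other states, the operator will be able to reach the hyperbox directly.

\paragraph{The machine as a graph.}
Let $\Delta=\{\pm e_1,\pm e_2\}\subset\Z^2$ and
\[
C_0=\Z_+^2,\qquad C_1=\{0\}\times\Z_+,\qquad C_2=\Z_+\times\{0\}.
\]
We describe the program by edges between locations, with labels $(\delta,k)$ where $\delta\in\Delta\cup\{0\}$ and $k\in\{0,1,2\}$. A \emph{configuration} is a pair $(\lambda,c)$ of a location and a vector $c\in\Z^2$. An edge from $\lambda$ to $\lambda'$ labeled $(\delta,k)$ takes $(\lambda,c)$ to $(\lambda',c+\delta)$, and this step is \emph{legal} if $c+\delta\in C_k$. An increment of counter $i$ has label $(e_i,0)$. The two branches of a test of counter $i$ have labels $(0,i)$ and $(-e_i,0)$.

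Add two \emph{start} locations. Each has a single outgoing edge, labeled $(0,1)$, to a third new location. That location has a single outgoing edge, labeled $(0,2)$, to the initial location of the program. Number all non-halting locations $0,1,\dots,K$ so that the start locations are $0$ and $K$. Give the halting location the number $\alpha_0=3K$, and add two more locations $\alpha_1=5K$ and $\alpha_2=7K$. The only edges leaving $\alpha_k$ are loops labeled $(-e_i,k)$, one for each $i$ with $e_i\in C_k$. The set of locations is now
\[
P=\{0,1,\dots,K\}\cup\{3K,5K,7K\}.
\]
A configuration is \emph{terminating} if a finite, possibly empty, sequence of legal steps takes it to some $(\alpha_k,0)$. We use two facts.
\begin{enumerate}
\item[(T1)] $(\alpha_k,c)$ is terminating if and only if $c\in C_k$.
\item[(T2)] If the machine halts, then location $0$ with zero counters is terminating. If it does not halt, then no configuration at location $0$ or $K$ is terminating.
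\end{enumerate}
Fact (T1) is clear from the loops. For (T2), the two added steps are both legal only for $c=0$, and from then on the legal steps reproduce the run of the machine.

\paragraph{Commands.}
For $\rho\in\Z$ and $\lambda\in P$, put $f(\rho,\lambda)=K-\lambda$ if $\rho-\lambda\in P\setminus\{0\}$, and $f(\rho,\lambda)=-\lambda$ otherwise. The only $s\in P$ with $s+K\in P$ is $s=0$, so
\begin{equation}
\label{Eq:Reset}
\lambda+f(\rho,\lambda)\in\{0,K\},\qquad
\lambda+f(\lambda,\lambda)=0,\qquad
\rho+f(\rho,\lambda)\notin P\ \text{ if }\rho\ne\lambda .
\end{equation}
A \emph{command} is a pair $(\delta,F)$ of a counter update and a set of integers. There are two kinds.
\begin{itemize}
\item Each edge from $\lambda$ to $\lambda'$ labeled $(\delta,k)$ gives an \emph{edge command} with update $\delta$ and
\[
F=\{\lambda'-\lambda,\ \alpha_k-\lambda\}\cup\{f(\lambda,\mu)\mid\mu\in P\setminus\{\lambda\}\}.
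\]
\item Each integer $\rho$ with $|\rho|\le15K$ and each $\delta\in\Delta$ give a \emph{free command} with update $\delta$ and $F=\{f(\rho,\mu)\mid\mu\in P\}$.
\end{itemize}

\paragraph{The network.}
Let $h$ be one more than the number of commands, so that $h\ge3$. Put $m=4h$ and $\U=\{0,1\}$. Let $E\in\Z^{2\times m}$ have each element of $\Delta$ as a column exactly $h$ times, the first $h$ columns being $e_1$. Then $E\mathbf{1}=0$. Denote the unit vectors of $\R^m$ by $u^1,\dots,u^m$.

Assign to the commands distinct controls $u$ with $Eu=\delta$, using a unit vector other than $u^3$ when $\delta\ne0$, and a sum of two distinct unit vectors when $\delta=0$. For such a control let $F_u$ be the set $F$ of its command. Put $F_u=\{0\}$ for $u=0$ and $u=\mathbf{1}$, and $F_u=-P$ for all remaining controls, among them $u^3$. Every $F_u$ lies in $[-7K,7K]$.

The linear map $\sigma(v)=\sum_j3^{j-1}[v]_j$ is a bijection from $\{-1,0,1\}^m$ onto the integers in $[-G,G]$, where $G=\sigma(\mathbf{1})$. Set $S=30K$ and $N=10SG$, and define
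\begin{gather*}
[Bu]_1=N[Eu]_1+S\sigma(u),\qquad [Bu]_2=[Eu]_2,\qquad D=e_1,\\
\W=\{S\sigma(v)-f\mid v\in\{0,1\}^m,\ f\in F_v\},\qquad X=[K+1,N]\times[0,1].
\end{gather*}
The set $X$ is a translate of a hyperbox with positive integer sides, and all these data are computable from the machine. We have $\W\subset[0,SG]$: the choices $v=0$ and $v=\mathbf{1}$ give the two endpoints, and for other $v$ we have $1\le\sigma(v)\le G-1$ and $|f|<S$. The control $u$ and the disturbance $w=S\sigma(v)-f$ produce the increment
\begin{equation}
\label{Eq:Increment}
\bigl(N[Eu]_1+\eta,\ [Eu]_2\bigr),\qquad
\eta=S\sigma(u)-w=S\bigl(\sigma(u)-\sigma(v)\bigr)+f,\qquad |\eta|\le N/10 .
\end{equation}
The \emph{code} of a configuration is the point $\langle\lambda,c\rangle=(N[c]_1+\lambda,\ [c]_2)$. An integer point is a code exactly when its first component lies in $P+N\Z$.

\begin{lemma}
\label{Lem:Promise}
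This network satisfies (\ref{Eq:Strict}), and $X$ is invariant.
\end{lemma}

\begin{proof}
Each of the four vectors $(\pm1,\pm1)$ equals $Eu$ for some control $u$. By (\ref{Eq:Increment}), all increments under $u$ lie in the open quadrant of that vector, which gives (\ref{Eq:Strict}). The increments under $\mathbf{1}$ lie in $[0,N/10]\times\{0\}$, and those under $0$ lie in $[-N/10,0]\times\{0\}$. The state stays in $X$ if we use $\mathbf{1}$ when $[x]_1\le N/2$ and $0$ otherwise.
\end{proof}

\begin{lemma}
\label{Lem:NoHalt}
If the machine does not halt, then $X$ is not attractive.
\end{lemma}

\begin{proof}
Let $\Gamma$ consist of the points $\langle\lambda,c\rangle+(\frac12,\frac12)$ with $(\lambda,c)$ not terminating. It is non-empty by (T2). A point $\langle\lambda,c\rangle+(\frac12,\frac12)$ lies in $X$ only if $c=0$ and $\lambda$ is some $\alpha_k$, so $\Gamma\cap X=\emptyset$.

Fix a non-terminating $(\lambda,c)$ and a control $u$. Taking $v=u$ in (\ref{Eq:Increment}), the disturbance can move the configuration to $(\lambda+f,c+Eu)$ for any $f\in F_u$ with $\lambda+f\in P$. We check that one of these is not terminating.
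\begin{itemize}
\item If $u$ is $0$ or $\mathbf{1}$, then $f=0$ leaves the configuration unchanged.
\item Let $u$ be the command of an edge from $\lambda$ to some $\lambda'$, labeled $(\delta,k)$. If the step is legal, then $(\lambda',c+\delta)$ is not terminating. If it is illegal, then $(\alpha_k,c+\delta)$ is not terminating, by (T1).
\item For every other $u$, the set $F_u$ contains $-\lambda$ or $K-\lambda$. This leads to location $0$ or $K$, and (T2) applies.
\end{itemize}
So $\Gamma$ is a trap, and Lemma \ref{Lem:Game} gives the result.
\end{proof}

For the other direction, call $\xi\in\Z^2$ \emph{good} if $\xi+[0,1)^2\subset A_\infty$. By Lemma \ref{Lem:Game}, a point is good if all its successors under some control are good, and $X$ is attractive if all integer points are good. The points $(y,0)$ with $K+1\le y\le N-1$ are good from the outset.

\begin{lemma}
\label{Lem:Escape}
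Every integer point that is not a code is good.
\end{lemma}

\begin{proof}
\emph{Step 1: If $\xi\in\Z^2$ is not a code and $\delta\in\Delta$, there is a control $u$ with $Eu=\delta$ under which no successor of $\xi$ is a code.}

Choose $\rho\equiv[\xi]_1\pmod N$ with $|\rho|\le N/2$. Then $\rho\notin P$. Since $|\rho+\eta|\le0.6N$ and $7K<0.4N$, a successor is a code only if $\rho+\eta\in P$. Write $\rho=S\nu+\rho_0$ with $\nu\in\Z$ and $|\rho_0|\le15K$, so that
\[
\rho+\eta=S\bigl(\nu+\sigma(u)-\sigma(v)\bigr)+\rho_0+f .
\]
If $\sigma(v-u)\ne\nu$, this number has absolute value at least $30K-15K-7K=8K$ and is not in $P$. It remains to deal with the $v$ for which $\sigma(v-u)=\nu$.
\begin{itemize}
\item If $|\nu|>G$ there is no such $v$, and any $u$ with $Eu=\delta$ will do.
\item If $\nu=0$, take the free command for $\rho$ and $\delta$. Then $v=u$, and $\rho+f\notin P$ for all $f\in F_u$ by (\ref{Eq:Reset}).
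\item Otherwise $\nu=\sigma(\zeta)$ for a non-zero $\zeta\in\{-1,0,1\}^m$, and necessarily $v=u+\zeta$. Pick $j$ with $[\zeta]_j\ne0$. If $[\zeta]_j=-1$, let $u$ be a unit vector other than $u^j$ with $Eu=\delta$. If $[\zeta]_j=1$, let $u=u^j+u^{j'}+u^{j''}$ with distinct indices such that $Eu^{j'}=-Eu^j$ and $Eu^{j''}=\delta$. In both cases $[u+\zeta]_j\notin\{0,1\}$, so there is no such $v$.
\end{itemize}

\emph{Step 2: The integer points $(y,0)$ with $-N/2\le y\le-1$ are good.}

We treat three ranges of $y$, the first being auxiliary. The controls used do not alter the second component, and we bound the first using (\ref{Eq:Increment}) and $0\le w\le SG$.
\begin{enumerate}
\item[(i)] For $N+S+K+1\le y\le1.1N$, apply $u=\mathbf{1}-u^1$. Here $Eu=-e_1$ and $\eta\ge-S$, so the first component moves into $[K+1,\,0.2N]$. These points are good.
\item[(ii)] For $-N/2\le y\le-S-1$, apply $u=u^1$. Here $Eu=e_1$ and $\eta\le S$, so the first component moves into $[0.4N,\,N-1]$. These points are good.
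\item[(iii)] For $-S\le y\le-1$, apply $u=u^3$, for which $Eu=e_1$, $\sigma(u)=9$ and $F_u=-P$. If $v=u$ or $\sigma(v)>9$, then $\eta\le0$, and the first component moves into $[0.9N-S,\,N-1]\subset[K+1,N-1]$. If $\sigma(v)<9$, then $\sigma(v)\le4$ and $\eta\ge5S-7K$. The first component then moves into $[N+4S-7K,\,1.1N]$, which is covered by (i). So these points are good as well.
\end{enumerate}

\emph{Step 3: Conclusion.}

Let $I=[-N/2,\,N-1]$. The integer points $(y,0)$ with $0\le y\le K$ are codes, so by Step 2 every non-code $(y,0)$ with $y\in I$ is good. If $y\notin I$, apply Step 1 with the $\delta\in\{\pm e_1\}$ that points toward $I$. All successors are non-codes with second component zero, and $y$ moves toward $I$ by an amount between $0.9N$ and $1.1N$. As $I$ is longer than $1.1N$, the distance to $I$ strictly decreases. Induction on this distance covers all non-codes with second component zero. Finally, Step 1 with $\delta\in\{\pm e_2\}$ and induction on $|[\xi]_2|$ cover all non-codes $\xi$.
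\end{proof}

\begin{lemma}
\label{Lem:Halt}
If the machine halts, then $X$ is attractive.
\end{lemma}

\begin{proof}
By Lemma \ref{Lem:Escape}, it suffices to show that all codes are good. Apply a control $u$ at $\langle\lambda,c\rangle$. A disturbance with $v\ne u$ gives $16K\le|\lambda+\eta|\le0.6N$, so it leads to a non-code. For $v=u$, the definition of the commands and (\ref{Eq:Reset}) show that the only successors that are codes are the following:
\begin{enumerate}
\item[(S1)] $\langle\lambda',c+\delta\rangle$ and $\langle\alpha_k,c+\delta\rangle$, if $u$ is the command of an edge from $\lambda$ to $\lambda'$ labeled $(\delta,k)$;
\item[(S2)] $\langle0,c+\delta\rangle$, if $u$ is the free command for $\rho=\lambda$ and $\delta$.
\end{enumerate}
All other successors are good by Lemma \ref{Lem:Escape}.

Each $\langle\alpha_k,0\rangle$ is good, since $K+1\le\alpha_k\le N-1$. Applying (S1) to the loops, induction on $\|c\|_1$ shows that $\langle\alpha_k,c\rangle$ is good for all $c\in C_k$. The second successor in (S1) is therefore good whenever the step is legal. Induction on the number of legal steps now shows that every terminating configuration has a good code. By (T2), $\langle0,0\rangle$ is good. By (S2) and induction on $\|c\|_1$, so is $\langle0,c\rangle$ for every $c\in\Z^2$. One more application of (S2) shows that every code is good.
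\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Undecidable}]
The instance is computable from the machine and has $n=2$, $p=1$ and $\U=\{0,1\}$. It meets the other two restrictions by Lemma \ref{Lem:Promise}. By Lemmas \ref{Lem:NoHalt} and \ref{Lem:Halt}, deciding attractivity of $X$ would decide whether the machine halts.
\end{proof}

\section{Discussion}
\label{Sec:Discussion}

\subsection{Connections to Set Inclusion Conditions}

Condition (\ref{Eq:Hull}) is the analog criterion of \cite{BRU1}, applied to the convex hulls of the alphabets. It appears in \cite[Theorem 4]{TB} as a consequence of (\ref{Eq:Strict}). Theorem \ref{Thm:Existence} shows that it is exactly what must be added to (\ref{Eq:Weak}). In the setting of Theorem \ref{Thm:TU}, whose proof rests on the classical integrality of network flows, the whole criterion reduces to inclusions between zonotopes. A violation of such an inclusion has a short certificate that can be checked by linear programming. The next result shows that existence has no criterion with short certificates of violation in general, unless the polynomial hierarchy collapses.

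\begin{proposition}
With integers written in binary and alphabets given as lists, deciding whether an invariant hyperbox exists is $\Pi_2^p$-complete, and so is deciding whether an invariant and attractive one exists. Hardness holds already for $\U=\{-1,1\}$, $\W=\{1\}$ and $p=1$.
\end{proposition}

\begin{proof}
The vectors $d^\pm$ are computable in polynomial time, so (\ref{Eq:Weak}) has the form ``for all $z$ there is a $u$'' followed by a polynomial-time test. Condition (\ref{Eq:Hull}) says that $Dw\in int(Z)$ for all $w\in\W^p$. For a given $w$ this is tested by $2n$ linear programs, one for each direction $\pm e_i$. Both problems are thus in $\Pi_2^p$.

It is $\Pi_2^p$-hard to decide the truth of $\forall y\,\exists y'\,\Phi(y,y')$, where $\Phi$ is a conjunction of clauses with three literals each \cite{Stockmeyer,Wrathall}. Introduce one control per variable, with $1$ meaning true, and a further control $s_c$ per clause $c$. Each universal variable gets a node whose increment is the control of that variable. Each clause gets a node with increment $L_c+2s_c-1$, where $L_c\in\{\pm1,\pm3\}$ is the sum of the values of its literals and the constant is supplied by $-Dw$.

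The increment of a clause node can always be made non-positive, by taking $s_c=-1$. It can be made non-negative exactly when $L_c\ge-1$, that is, when the clause is satisfied. The signs required at the other nodes prescribe $y$. Hence (\ref{Eq:Weak}) holds if and only if the sentence is true. Moreover, $B$ has full row rank, and $Dw$ is the image under $B$ of an interior point of $[-1,1]^m$, namely the one with all variables $0$ and all $s_c=1/2$. So (\ref{Eq:Hull}) always holds, and by Theorem \ref{Thm:Existence} the reduction serves for both problems.
\end{proof}

\subsection{Connections to Error Diffusion and Games}

The set $M$ is Pontryagin's geometric difference from the theory of pursuit games \cite{Pontryagin}, and the update of $\varepsilon$ in Lemma \ref{Lem:Rounding} is componentwise error diffusion \cite{Adler,BBL}. Combining them in the sets $Y_t$ lets the operator work from the current state alone, without storing past errors. The proof in \cite{TB} moves every coordinate toward the hyperbox at every step, which is why it needs (\ref{Eq:Strict}). Here only the index $t$ has to decrease.

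Storing the location of a counter machine in low-order digits, and letting the opponent challenge a step, are devices used for robot games by Niskanen, Potapov and Reichert \cite{NPR}. Their problem has one initial state, a one-point target and arbitrary finite sets of moves. Ours quantifies over all initial states, the target must be an invariant hyperbox, and the moves must have the product form $B\U^m$. The construction above is designed for these requirements and uses no result of \cite{NPR}.

\section{Illustrative Examples}
\label{Sec:Examples}

\subsection{Small Networks}
\label{Ssec:Small}

Let $\W=\{0\}$ and $\U=\{-1,1\}$. For $B=\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$ the net flows are $\pm(2,0)$ and $\pm(0,2)$. Every set $\U_z^*$ is empty, yet (\ref{Eq:Weak}) and (\ref{Eq:Hull}) hold, so $[0,4]^2$ is invariant and attractive.

Neither condition in Theorem \ref{Thm:Existence}(b) can be dropped. With the same alphabets and $B=\left[\begin{smallmatrix}2&1\\2&-1\end{smallmatrix}\right]$, the net flows are $\pm(3,1)$ and $\pm(1,3)$, so (\ref{Eq:Hull}) holds and (\ref{Eq:Weak}) fails. The reverse happens for $n=m=1$, $B=1$, $\U=\{0,1\}$ and $\W=\{0\}$.

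To see that the sides $R_i$ can be optimal, take $B=bI$ and $D=dI$ with integers $0<d<b$, and $\U=\W=\{-1,1\}$. Both conditions hold. Within an invariant hyperbox, $[u]_i=1$ can be used only when $[x]_i\le x_i^+-b-d$, and $[u]_i=-1$ only when $[x]_i\ge b+d$. These ranges cover $[0,x_i^+]$ only if $x_i^+\ge2b+2d=R_i$.

To see that the increment $g\beta_i$ can be optimal, take $B=bI$, $\U=\{-g,0,g\}$ and $\W=\{0\}$, with positive integers $b$ and $g$. Every hyperbox, however small, is invariant. Each coordinate is conserved modulo $gb$, so attractivity requires $x_i^+\ge gb=g\beta_i$.

\subsection{A Six Node Production Network}

The production example in \cite{TB} has $\U=\{0,\dots,400\}$, $\W=\{20,\dots,40\}$, $D=\mathrm{diag}(-1,-1,1,1,1,1)$ and
\[
B=\left[\begin{array}{rrrrrrrrrr}
1&0&-2&-1&-1&0&-1&1&-3&-1\\
0&1&-1&-2&0&-1&1&-1&-1&-3\\
0&0&1&0&-1&0&1&-1&0&0\\
0&0&0&1&0&-1&-1&1&0&0\\
0&0&0&0&1&0&0&0&1&0\\
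0&0&0&0&0&1&0&0&0&1
\end{array}\right].
\]
The attractive invariant hyperbox obtained there by a heuristic has sides $1250$, $1250$, $442$, $442$, $474$ and $474$. Although $B$ is not totally unimodular, Lemma \ref{Lem:Exact} applies. Take any integer vector $y$ with $y_1,y_2\in[-41,-19]$ and $y_3,\dots,y_6\in[19,41]$. Set $(u_3,u_4,u_9,u_{10})=(y_3,y_4,y_5,y_6)$, $u_5=\dots=u_8=0$, and
\[
u_1=y_1+2y_3+y_4+3y_5+y_6,\qquad u_2=y_2+y_3+2y_4+y_5+3y_6 .
\]
Then $u_1,u_2\in[92,268]$, so $u\in\U^{10}$, and $Bu=y$. Since $\omega_i=20$ for all $i$, a hyperbox is invariant and attractive if and only if all its sides are at least $21$.

\section{Conclusions \& Future Work}
\label{Sec:Conclusions}

A finite alphabet network with integer data has an attractive invariant hyperbox exactly when (\ref{Eq:Weak}) and (\ref{Eq:Hull}) hold. In that case attractivity costs at most $g\beta_i$ units of storage at node $i$ beyond any invariant hyperbox. The least storage is explicit for totally unimodular networks with consecutive integer controls, while for general networks the attractivity of a given invariant hyperbox is undecidable already with two nodes.

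Our reduction uses a number of controls and a disturbance alphabet that grow with the machine. We do not know whether the problem stays undecidable when $m$ is fixed, or when $\W$ consists of consecutive integers.

\end{document}
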